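\documentclass[leqno,12pt]{amsart}
\usepackage{amssymb,mathrsfs,mathtools}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Alt}{Alt}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fs}{\mathfrak{s}}
\newcommand{\fz}{\mathfrak{z}}
\renewcommand{\epsilon}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{\indent\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\indent\sc Lemma}
\newtheorem{corollary}[theorem]{\indent\sc Corollary}
\newtheorem{proposition}[theorem]{\indent\sc Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{\indent\sc Definition}
\newtheorem{remark}[theorem]{\indent\sc Remark}

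\begin{document}

\title[Intrinsic Dimension of Groups]{Intrinsic Dimension of Groups\\ with Bi-invariant Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The intrinsic dimension of a geometric data set is computed from a chosen family of features. It reflects concentration of measure only if these features are representative of all Lipschitz functions. We find such a family for every compact connected Lie group with a bi-invariant Finsler metric of diameter at most one: each $1$-Lipschitz function lies within $\epsilon$, in $L^2$, of a matrix coefficient of a representation whose dimension is bounded in terms of $\epsilon$ alone. Hence non-triv\-i\-al representations of bounded dimension and bounded Lipschitz constant are the only obstruction to the L\'evy property of these groups. The proof rests on a dimension-free moment inequality for short vectors of dual lattices, which we derive from the recent solution of the Kannan--Lov\'asz--Simonovits conjecture. For a finite group with a bi-invariant word metric of diameter $D$ and with abelianization of exponent $q$, we show that $1$-Lipschitz functions have variance $O(qD)$; this uses the classification of finite simple groups. Without bi-invariance, even distance functions on Cayley graphs of alternating groups may fail to concentrate.
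\end{abstract}

\maketitle

\section*{Introduction}

Pestov~\cite{Pes} proposed to measure the curse of dimensionality of a data set by the concentration of its $1$-Lipschitz functions. These functions are too many to be inspected. Hanika, Schneider and Stumme~\cite{HSS} therefore assign a dimension to a \emph{geometric data set}, in which only a chosen family of features is observed; see also~\cite{Yok}. This raises the question which small families of features concentrate only when all Lipschitz functions do. The standard choice in~\cite{HSS}, the distance functions, can behave very differently from the full family. In this connection, the authors recall Gromov's remark~\cite[pp.~188--189]{Gro} that on non-symmetric homogeneous spaces it is already hard to prove concentration for the distance functions.

On groups, concentration has mostly been established for one family of metrics at a time. Examples are the Hamming metric on symmetric groups~\cite{Mau}, the Hilbert--Schmidt metric on special orthogonal and unitary groups~\cite{GM}, and the rank metric on finite special linear groups~\cite{CT}. Where concentration fails, the closest precedent of our work is due to Austin~\cite{Aus}. Following Friedgut~\cite{Fri}, he proved that Lipschitz functions on the torus $\mathbb{T}^n$ with the maximum metric are close to functions of boundedly many coordinates. He extended this to powers of a fixed compact, connected and locally connected space. His argument uses the product structure of both the space and the metric.

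We treat all compact connected Lie groups and all their bi-invariant Finsler metrics at once. If the diameter is at most one, then all but $\epsilon$ of the Fourier mass of a $1$-Lipschitz function is carried by irreducible representations whose total dimension is bounded in terms of $\epsilon$ (Theorem~\ref{thm:lie}). Consequently, a sequence of such groups is a L\'evy family if and only if
\[
\inf\nolimits_{\pi \neq 1} \, \dim\pi \cdot \Lip(\pi)^2 \, \longrightarrow \, \infty ,
\]
where $\pi$ ranges over the non-trivial irreducible representations (Corollary~\ref{cor:levy}). So matrix coefficients are faithful features for these groups. For the quotient of a normed space by a lattice, rescaled to diameter one, the criterion says that the covering radius times the first minimum of the dual lattice tends to infinity.

Tori are the main difficulty, since they have no curvature and, in general, no product structure. Our substitute for hypercontractivity is Theorem~\ref{thm:moments}. For a Euclidean norm defined by a convex tile, the dual lattice vectors in a ball of fixed radius satisfy dimension-free moment inequalities like those for monomials of bounded degree. Here we rely on the solution of the Kannan--Lov\'asz--Simonovits conjecture in the recent preprints~\cite{BKL,BK}.

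For finite groups a different argument gives a quantitative result. Let a finite group carry a bi-invariant word metric of diameter $D$. Then every $1$-Lipschitz function is within $O(\sqrt{D})$, in $L^2$, of a function on the abelianization. If the latter has exponent $q$, the variance is $O(qD)$ (Theorem~\ref{thm:finite}). In particular, finite perfect groups with bi-invariant word metrics whose diameters tend to infinity form a L\'evy family after rescaling to diameter one. This part uses the classification of finite simple groups. It does not decide the L\'evy property when $q$ is of order $D$ or larger. Finally, we exhibit Cayley graphs of alternating groups, of unbounded diameter, on which not even the distance functions concentrate (Proposition~\ref{prop:example}).

Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:tiles} and~\ref{sec:short} deal with convex tiles and short dual vectors. Tori, compact Lie groups and finite groups are the subjects of Sections~\ref{sec:tori}, \ref{sec:lie} and~\ref{sec:finite}. Section~\ref{sec:app} draws the consequences for intrinsic dimension, and Section~\ref{sec:conc} lists what remains open.

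\section{Geometric Data Sets on Groups}\label{sec:prelim}

We start with the terminology of~\cite{HSS} and some Fourier analysis. A \emph{geometric data set} is a triple $(X,F,\mu)$ with $F \subseteq \R^X$, such that $d_F(x,y) = \sup_{f \in F} |f(x)-f(y)|$ is a complete separable metric and $\mu$ is a Borel probability measure of full support. A metric measure space $X$ gives two such triples: $X_\bullet$, whose features are all $1$-Lipschitz functions, and $X_\circ$, whose features are the functions $d(\cdot,y)$. A sequence $(X_n,F_n,\mu_n)$ of bounded diameter is a \emph{L\'evy family} if and only if $\sup_{f \in F_n} \Var f \to 0$. A \emph{dimension function} in the sense of~\cite{HSS} tends to infinity exactly along L\'evy families.

\begin{definition}[Finsler group]
A \emph{Finsler group} is a compact connected Lie group $G$ together with an $\Ad$-invariant norm $\|\cdot\|$ on its Lie algebra $\fg$. It carries the Haar probability measure and the metric
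\[
d(x,y) \, \coloneqq \, \min \{ \|v\| \mid v \in \fg, \ x \exp v = y \} .
\]
\end{definition}

This is the length metric of the norm. Indeed, for a smooth and strongly convex invariant norm the geodesics through the identity are the one-parameter subgroups, and every invariant norm is a limit of such norms. We write $K$ for the unit ball and $\|\cdot\|_*$ for the dual norm. The diameter is at most one if and only if $\exp K = G$. For a smooth function $f$, we define $df(x) \in \fg^*$ by $\langle df(x),v\rangle = \frac{d}{dt} f(x \exp tv)|_{t=0}$. Then $f$ is $1$-Lipschitz if and only if $\|df\|_* \leq 1$ everywhere. By convolution, every $1$-Lipschitz function is a uniform limit of smooth $1$-Lipschitz functions.

For a compact group $G$, let $\widehat{G}$ be the set of classes of irreducible unitary representations. We write $f_\pi$ for the $\pi$-isotypic component of $f \in L^2(G)$, and $f_P \coloneqq \sum_{\pi \in P} f_\pi$ for $P \subseteq \widehat{G}$. Euclidean and Hilbert--Schmidt norms are denoted by $|\cdot|$. Put
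\[
\psi_\pi(g) \, \coloneqq \, \frac{|\pi(g)-1|^2}{\dim\pi} \, = \, 2 - 2\,\frac{\operatorname{Re}\tr\pi(g)}{\dim\pi} .
\]

\begin{lemma}\label{lem:fourier}
Let $d$ be a bi-invariant metric on a compact group $G$, and let $f$ be $1$-Lipschitz. Then $\sum_\pi \psi_\pi(g)\|f_\pi\|_2^2 \leq d(1,g)^2$ for every $g \in G$.
\end{lemma}

\begin{proof}
By Schur's lemma, the sum is the average of $\|f(\,\cdot\, ygy^{-1}) - f\|_2^2$ over $y \in G$.
\end{proof}

\section{Convex Tiles and Their Cumulants}\label{sec:tiles}

In this section and the next, $V$ is a finite-dimensional normed space with unit ball $K$, and $\Lambda \subseteq V$ is a lattice with $K+\Lambda = V$. The characters of $V/\Lambda$ are the functions $e^{i\langle\xi,\cdot\rangle}$ with $\xi$ in
\[
L \, \coloneqq \, \{ \xi \in V^* \mid \langle \xi,\Lambda\rangle \subseteq 2\pi\Z \} .
\]
We first construct a Euclidean norm adapted to both $K$ and $\Lambda$. The idea of optimizing a Voronoi cell over all Euclidean structures occurs in~\cite{ZF,RSD}.

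\begin{lemma}\label{lem:tile}
There is a convex polytope, symmetric about the origin, whose translates by $\Lambda$ tile $V$ and whose uniformly distributed point $W$ satisfies $\E\langle z,W\rangle^2 \leq 2\|z\|_*^2$ for all $z \in V^*$.
\end{lemma}

\begin{proof}
Choose coordinates in which $K$ contains the Euclidean unit ball. Let $U$ be a random vector in $K$ that is uniform modulo $\Lambda$, and let $\Sigma \coloneqq \E\, U \otimes U$. For a positive definite matrix $B$, put
\[
\Phi(B) \, \coloneqq \, \E \min\nolimits_{\lambda \in \Lambda} \langle B(U-\lambda), U-\lambda \rangle \, \leq \, \tr(B\Sigma) .
\]
Almost surely the minimizer $\lambda$ is unique and does not change under small perturbations of $B$. Moreover, $U-\lambda$ is uniform on the Voronoi cell of $\Lambda$ for the quadratic form $B$. By dominated convergence, $\Phi$ is differentiable, and its gradient is the covariance matrix $\Sigma_B$ of that cell.

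The function $\Phi(B) - \tr(B\Sigma) - \tr B + \log\det B$ is at most $\log\det B - \tr B$, so it attains a maximum. At a maximizer, $\Sigma_B = \Sigma + \mathrm{Id} - B^{-1} \preceq \Sigma + \mathrm{Id}$. The corresponding Voronoi cell has the required property.
\end{proof}

\begin{definition}[tile norm]
Fix $W$ as in Lemma~\ref{lem:tile}. The \emph{tile norm} on $V^*$ is given by $|z|^2 \coloneqq \E\langle z,W\rangle^2$.
\end{definition}

We use this Euclidean norm to identify $V$ with $V^*$, so that $W$ has identity covariance. Since $W$ is uniform modulo $\Lambda$,
\begin{equation}\label{eq:cos}
\E\cos\langle\xi,W\rangle = 0 \qquad (\xi \in L \setminus \{0\}) .
\end{equation}
In particular, $|\xi| \geq 1$ for these $\xi$. Equation~\eqref{eq:cos} says that the marginals of $W$ along short vectors of $L$ are far from Gaussian. We will see that such directions are scarce.

\begin{theorem}[{\cite[Theorem~1.1]{BKL}; see also~\cite{BK}}]\label{thm:kls}
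There is a universal constant $C_0 \geq 1$ such that $\Var h(W) \leq C_0\, \E|\nabla h(W)|^2$ for every centered log-concave random vector $W$ with identity covariance and every locally Lipschitz $h$ with $h(W) \in L^2$.
\end{theorem}

Let $\kappa_m$ be the $m$-th cumulant tensor of $W$, that is, the $m$-th derivative of $\varphi(\theta) \coloneqq \log\E e^{\langle\theta,W\rangle}$ at the origin. We need Theorem~\ref{thm:kls} only through the next estimate, which is also contained in~\cite{BKL}.

\begin{lemma}\label{lem:cumulant}
$|\kappa_{m+1}(u,\cdot,\ldots,\cdot)| \leq m!\,C_0^{m/2}|u|$ for all $m \geq 1$ and $u \in V$.
\end{lemma}

\begin{proof}
Let $A_m(w)$ be the $m$-th derivative of $\theta \mapsto e^{\langle\theta,w\rangle - \varphi(\theta)}$ at the origin. For $m \geq 1$ and a symmetric $m$-tensor $T$, differentiation gives
\begin{gather*}
\E A_m(W) = 0, \qquad \E\langle u,W\rangle A_m(W) = \kappa_{m+1}(u,\cdot,\ldots,\cdot), \\
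\partial_u \langle A_m,T\rangle = m \langle A_{m-1},T(u,\cdot,\ldots,\cdot)\rangle .
\end{gather*}
By induction, Theorem~\ref{thm:kls} yields $\E\langle A_m(W),T\rangle^2 \leq m!^2\, C_0^m |T|^2$. Now apply the Cauchy--Schwarz inequality.
\end{proof}

A tensor with a bound of this kind is small on any random vector whose marginals have no heavy part.

\begin{lemma}\label{lem:tensor}
Let $m \geq 4$, and let $T$ be a symmetric $m$-linear form on a Euclidean space with $|T(u,\cdot,\ldots,\cdot)| \leq |u|$ for all $u$. Let $Y$ be a random vector with $|Y| \leq 1$ and
\[
\E|\langle a,Y\rangle|^3 \, \leq \, \gamma\, \E\langle a,Y\rangle^2 \qquad \text{for all unit vectors } a .
\]
Then $\E|T(Y,\ldots,Y)| \leq m\sqrt{\gamma}$.
\end{lemma}

\begin{proof}
By homogeneity, the hypothesis holds for all $|a| \leq 1$. Let $(e_i)$ be an orthonormal eigenbasis of $\E\, Y \otimes Y$ with eigenvalues $\lambda_1 \geq \lambda_2 \geq \cdots$. Let $P_i$ be the projection onto the span of $\{e_j \mid j \geq i\}$. Telescoping gives
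\[
T(Y,\ldots,Y) \, = \, \sum_i \sum_{r=0}^{m-1} \langle e_i,Y\rangle \, \langle T(e_i,\cdot,\ldots,\cdot), \Theta_{i,r} \rangle ,
\]
where $\Theta_{i,r} \coloneqq (P_iY)^{\otimes r} \otimes (P_{i+1}Y)^{\otimes(m-1-r)}$.

Fix one summand and write $\Theta = \Theta_{i,r}$. Its expected absolute value is at most $|\E\, w\Theta|$, where $w = \pm\langle e_i,Y\rangle$ with a suitable sign depending on $Y$. Denoting an independent copy by a prime, we obtain
\[
|\E\, w\Theta|^2 \, = \, \E\, ww' \langle\Theta,\Theta'\rangle \, \leq \, \E \bigl( w^2\, \E'|\langle\Theta,\Theta'\rangle| \bigr) .
\]
For fixed $Y$, the number $\langle\Theta,\Theta'\rangle$ is a product of $m-1 \geq 3$ factors $\langle a,Y'\rangle$, where $|a| \leq 1$ and $a = P_ia$. Each factor has modulus at most one and third absolute moment at most $\gamma\lambda_i$. By H\"older's inequality, $\E'|\langle\Theta,\Theta'\rangle| \leq \gamma\lambda_i$. Hence $|\E\, w\Theta| \leq \sqrt{\gamma}\,\lambda_i$. Finally, $\sum_i \lambda_i \leq 1$.
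\end{proof}

\section{Short Vectors of Dual Lattices}\label{sec:short}

We now show that any bounded subset of $L$ contains a cluster which a linear functional singles out from most other points. Splitting off clusters repeatedly will lead to the moment inequality. Balls $B(z,\rho)$ are closed and refer to the tile norm.

\begin{lemma}\label{lem:cluster}
For every $R \geq 1$ there is $\delta \in (0,1)$, depending only on $R$, with the following property. Let $z \in V^*$, and let $w$ be a probability measure on $L \cap B(z,R)$ whose atoms have mass at most $\frac12$. Then there is a unit vector $a$ with
\[
w\bigl(\{ \xi \mid \langle a,\xi-z\rangle \geq \delta \}\bigr) \, > \, \delta \sum\nolimits_\xi w(\xi) \langle a,\xi-z\rangle^2 .
\]
\end{lemma}

\begin{proof}
There are $m_0$ and $\eta > 0$, depending only on $R$, such that
\[
\sum\nolimits_{m=4}^{m_0} |\kappa_m(\xi,\ldots,\xi)| \, \geq \, \eta \qquad (\xi \in L, \ 0 < |\xi| \leq 2R) .
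\]
Otherwise~\eqref{eq:cos} would provide symmetric real random variables $\zeta_j$ of variance at most $4R^2$, with $\E\cos\zeta_j = 0$, whose cumulants of each order $m \geq 3$ tend to zero. By the method of moments, a subsequence would converge in law to a centered, possibly degenerate Gaussian $\zeta$. But $\E\cos\zeta > 0$.

Let $\xi,\xi'$ be independent with law $w$. Put $X \coloneqq (\xi-z)/2R$ and $X' \coloneqq (\xi'-z)/2R$, and let $Y \coloneqq X \pm X'$ with an independent uniform sign. Then $|Y| \leq 1$, and $2RY \in L \setminus \{0\}$ with probability at least $\frac14$. Thus
\[
\sum\nolimits_{m=4}^{m_0} \E|\kappa_m(Y,\ldots,Y)| \, \geq \, \tfrac14\, \eta\, (2R)^{-m_0} .
\]
By Lemmas~\ref{lem:cumulant} and~\ref{lem:tensor}, there are $\gamma = \gamma(R) \in (0,1)$ and a unit vector $a$ with $\E|\langle a,Y\rangle|^3 > \gamma\, \E\langle a,Y\rangle^2$. For $t \coloneqq \langle a,X\rangle$ this gives $8\,\E|t|^3 > 2\gamma\, \E t^2$. On the other hand,
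\[
\E|t|^3 \, \leq \, \tfrac{\gamma}{8}\, \E t^2 + \mathbb{P}\bigl(|t| \geq \tfrac{\gamma}{8}\bigr) .
\]
Replacing $a$ by $-a$ if necessary, we get $\mathbb{P}(t \geq \frac{\gamma}{8}) > \frac{\gamma}{16}\, \E t^2$. So $\delta \coloneqq \gamma/(64R^2)$ will do.
\end{proof}

\begin{theorem}\label{thm:moments}
For every $R \geq 1$ there is $b$, depending only on $R$, such that
\[
\|g\|_p \, \leq \, p^{b}\, \|g\|_2 \qquad (p = 2,4,6,\ldots)
\]
for every function $g$ on $V/\Lambda$ whose frequencies lie in a ball of radius $R$ for the tile norm.
\end{theorem}

\begin{proof}
Fix $p$, take $\delta$ from Lemma~\ref{lem:cluster}, and let $M \coloneqq p^2\delta^{-3}$. Call a subset of $L$ \emph{$t$-small} if it has at most one point, or if $t \geq 0$ and it lies in a ball of radius $\sqrt{t}$. Let $A(t)$ be the least constant with $\|g\|_p \leq A(t)\|g\|_2$ for all $g$ with $t$-small spectrum. We will prove that
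\begin{equation}\label{eq:recursion}
A(t) \, \leq \, 16M\sqrt{p}\; A(t-\delta^2) \qquad (0 \leq t \leq R^2) .
\end{equation}
Since $A(t) = 1$ for $t<0$, this gives $A(R^2) \leq (16\delta^{-3}p^{5/2})^{1+R^2/\delta^2}$, and the theorem follows.

Fix $S = L \cap B(z,\sqrt{t})$. By a \emph{relation} we mean an equation
\[
\xi_1 + \dots + \xi_{p/2} = \xi_{p/2+1} + \dots + \xi_p .
\]
Call a subset of $S$ \emph{layered} if it is a disjoint union of $(t-\delta^2)$-small sets $C_1,C_2,\ldots$ such that, for each $j$, no relation has one term in $C_j$ and all other terms in $\bigcup_{i>j} C_i$. Subsets of layered sets are layered.

\smallskip
\textit{Claim~$(\ast)$.} If the spectrum of $g$ is layered, then $\|g\|_p \leq \sqrt{p}\,A(t-\delta^2)\|g\|_2$.

\textit{Proof of~$(\ast)$.} Let $g_j$ be the part of $g$ with frequencies in $C_j$, and let $h_j \coloneqq \sum_{i>j} g_i$. By the condition on relations, $s \mapsto \|h_j + sg_j\|_p^2$ has derivative zero at $s=0$. By H\"older's inequality, its second derivative is at most $2(p-1)\|g_j\|_p^2$. Therefore $\|h_j+g_j\|_p^2 \leq \|h_j\|_p^2 + p\|g_j\|_p^2$. Summing over $j$ proves the claim.

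\smallskip
\textit{Claim~$(\ast\ast)$.} For every measure $w$ on $S$, some layered set has mass at least $w(S)/16M$.

\textit{Proof of~$(\ast\ast)$.} We remove sets $C_1,C_2,\ldots$ from the support of $w$ until nothing is left. Let $S_j$ be what remains before step $j$. If one point carries more than half of the mass of $S_j$, let $C_j$ consist of this point and put $D_j \coloneqq S_j \setminus C_j$. Otherwise apply Lemma~\ref{lem:cluster} to the normalized restriction of $w$ to $S_j$, and put
\begin{align*}
C_j &\coloneqq \{ \xi \in S_j \mid \langle a,\xi-z\rangle \geq \delta \}, \\
D_j &\coloneqq \{ \xi \in S_j \setminus C_j \mid |\langle a,\xi-z\rangle| \geq \delta/p \} .
\end{align*}
In this case $|\xi-z-\delta a|^2 \leq t-\delta^2$ on $C_j$. So in both cases $C_j$ is non-empty and $(t-\delta^2)$-small, and $w(D_j) \leq Mw(C_j)$. Moreover, no relation has one term in $C_j$ and all others in $S_{j+1} \setminus D_j$. This is vacuous in the first case, and follows by applying $\langle a,\cdot - z\rangle$ in the second.

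Since $\sum_j w(D_j) \leq Mw(S)$, the points lying in at most $2M$ of the sets $D_j$ carry at least half of the mass. Select each index independently with probability $1/4M$. Retain $\xi \in C_j$ if $j$ is selected and no $i$ with $\xi \in D_i$ is selected; note that $i<j$ for all such $i$. The retained set is layered. Each point of the support that lies in at most $2M$ of the sets $D_i$ is retained with probability at least $1/8M$. This proves the claim.

\smallskip
By $(\ast\ast)$ and the minimax theorem, there is a random layered set $S'$ containing each point of $S$ with probability at least $1/16M$. After deleting points at random, we may assume that all these probabilities equal $1/16M$. If $g$ has spectrum in $S$ and $g_{S'}$ is its part with frequencies in $S'$, then $g = 16M\,\E\, g_{S'}$. Now $(\ast)$ implies~\eqref{eq:recursion}.
\end{proof}

\section{Lipschitz Functions on Tori}\label{sec:tori}

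As in the arguments of Friedgut and Austin, moment bounds for the low frequencies will be played against a pointwise bound on the gradient. We have no preferred coordinates, so we express the outcome through a determinant.

\begin{lemma}\label{lem:det}
For every $b>0$ there are $C,c>0$ with the following property. Let $K \subseteq \R^k$ be a symmetric convex body with polar $K^\circ$. Let $Z \in K^\circ$ and $Y \in \R^k$ be bounded random vectors with $\E\, Z \otimes Y = \E\, Y \otimes Y = A$. Suppose that $\|\langle Y,v\rangle\|_p \leq p^b\|\langle Y,v\rangle\|_2$ for all $v \in \R^k$ and all even $p \geq 2$. Then
\[
(\det A)^{1/k}\, \vol(K)^{2/k} \, \leq \, Ck^{-1-c} .
\]
\end{lemma}

\begin{proof}
We may assume that $A$ is invertible. The statement does not change if we apply an invertible linear map to $K$ and its inverse transpose to $Y$ and $Z$. We use three classical results, all found in~\cite{AGM}. Let $\Gamma$ be a standard Gaussian vector. By the $MM^*$-estimate of Figiel, Tomczak-Jaegermann and Pisier, we may assume that
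\[
\E\|\Gamma\|_K = 1, \qquad \E\|\Gamma\|_{K^\circ} \leq Ck\log(2k) .
\]
Urysohn's inequality then gives $\vol(K)^{1/k} \leq C\log(2k)$. By Sudakov's inequality, for $0<\delta\leq1$ the set $K^\circ$ contains a Euclidean $\delta$-net $\mathscr{N}$ with at most $\exp(C\delta^{-2})$ points. Also $|z| \leq 2$ on $K^\circ$, because $\E|\langle z,\Gamma\rangle| \leq 1$.

The vector $X \coloneqq A^{-1/2}Y$ satisfies $\E|X|^2 = k$ and $\|\langle z,X\rangle\|_p \leq p^b|z|$. Let $p$ be the least even integer with $p \geq \delta^{-2}$. Then
\[
\tr A^{1/2} = \E\langle Z,X\rangle \leq \Bigl( \sum\nolimits_{z \in \mathscr{N}} \E\langle z,X\rangle^p \Bigr)^{1/p} + \delta\sqrt{k} \leq C\delta^{-2b} + \delta\sqrt{k} .
\]
With $\delta = k^{-1/(4b+2)}$ we obtain
\[
(\det A)^{1/k} \, \leq \, \bigl( k^{-1}\tr A^{1/2} \bigr)^2 \, \leq \, Ck^{-1-1/(2b+1)} .
\]
The factor $\log^2(2k)$ coming from the volume is absorbed by taking $c<1/(2b+1)$.
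\end{proof}

\begin{theorem}\label{thm:torus}
For every $\epsilon>0$ there is $N$ such that the following holds. If $f$ is a $1$-Lipschitz function on an abelian Finsler group of diameter at most one, then $\|f-f_P\|_2 \leq \epsilon$ for some set $P$ of at most $N$ characters.
\end{theorem}

\begin{proof}
Write the group as $V/\Lambda$ with $K+\Lambda = V$. We may assume that $f$ is smooth and $\epsilon \leq 1$. By Lemma~\ref{lem:tile},
\[
\sum\nolimits_{\xi \in L} |\xi|^2 |\widehat{f}(\xi)|^2 \, = \, \E|df|^2 \, \leq \, 2 .
\]
Let $R \coloneqq 2/\epsilon$. The frequencies outside $B(0,R)$ contribute at most $\epsilon^2/2$ to $\|f\|_2^2$. Let $\nu$ be the measure on $V^*$ with mass $|\widehat{f}(\xi)|^2$ at each $\xi \in L$ with $0<|\xi|\leq R$. Below, the positive constants $C,c$ depend only on $\epsilon$ and may change from line to line.

For $t>0$, choose a linear subspace $E_t \subseteq V^*$ that maximizes $\nu(E) - t\dim E$. We claim that
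\begin{equation}\label{eq:dim}
\dim E_t \, \leq \, Ct^{-1+c} .
\end{equation}
Write $E = E_t$ and assume $k \coloneqq \dim E \geq 1$. By maximality,
\begin{equation}\label{eq:dense}
\nu(E \setminus E') \, \geq \, t\,(k-\dim E') \qquad \text{for all subspaces } E' \subseteq E .
\end{equation}
In particular, $E$ is spanned by vectors of $L$. Identify $E$ with $\R^k$ by means of a basis $\eta_1,\ldots,\eta_k$ of the lattice $L \cap E$. Let $\bar K$ be the image of $K$ under $v \mapsto (\langle\eta_i,v\rangle)_i$. Then $\bar K + 2\pi\Z^k = \R^k$, so $\vol(\bar K) \geq 1$.

The part $h$ of $f$ with frequencies in $E$ is the average of $f$ over a subtorus, so it is $1$-Lipschitz. Let $g$ be the part of $f$ with frequencies in $E \cap B(0,R)$. For uniformly distributed $x$, put $Z \coloneqq dh(x)$ and $Y \coloneqq dg(x)$. Then $Z \in \bar K^\circ$, and by Parseval's identity
\[
\E\, Z \otimes Y \, = \, \E\, Y \otimes Y \, = \, A \, \coloneqq \, \sum\nolimits_{\xi \in E} \nu(\xi)\, \xi \otimes \xi .
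\]
Theorem~\ref{thm:moments} applies to every directional derivative of $g$. So Lemma~\ref{lem:det} yields $(\det A)^{1/k} \leq Ck^{-1-c}$. On the other hand, the Cauchy--Binet formula gives
\[
\det A \, = \, \frac{1}{k!} \sum_{\xi_1,\ldots,\xi_k \in E} \nu(\xi_1) \cdots \nu(\xi_k) \det(\xi_1,\ldots,\xi_k)^2 .
\]
These determinants are integers. By~\eqref{eq:dense}, the linearly independent tuples have total mass at least $\prod_{j=0}^{k-1} t(k-j) = t^kk!$. Hence $t \leq (\det A)^{1/k} \leq Ck^{-1-c}$, which proves~\eqref{eq:dim}.

By maximality of $E_t$ and~\eqref{eq:dim},
\[
\nu(E_{t/2}) - \nu(E_t) \, \leq \, t\dim E_{t/2} \, \leq \, Ct^c .
\]
For all sufficiently small $s$, the space $E_s$ contains the finite support of $\nu$. Summing over $t,t/2,t/4,\ldots$, we therefore obtain $\nu(V^* \setminus E_t) \leq Ct^c$. Choose $t = t(\epsilon)$ so that this is at most $\epsilon^2/2$, and let $P \coloneqq L \cap E_t \cap B(0,R)$. Distinct points of $L$ are at distance at least one, so $P$ has at most $(2R+1)^{\dim E_t}$ elements.
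\end{proof}

\section{Lipschitz Functions on Compact Lie Groups}\label{sec:lie}

To pass from tori to general groups, we combine the tile norm on the center with the curvature of the semisimple part. Let $G$ be a Finsler group of diameter at most one. Write
\[
\fg = \fz \oplus \fs, \qquad \fs = \bigoplus\nolimits_i \fs_i, \qquad n_i \coloneqq \dim\fs_i ,
\]
where $\fz$ is the center and the $\fs_i$ are the simple ideals. Let $S = \prod_i S_i$ be the simply connected compact group with Lie algebra $\fs$. It maps onto $[G,G]$, and we omit this map from the notation. For a set $I$ of indices, let $\fs_I$ and $S_I$ be the corresponding partial sum and product.

Averaging $\Ad$ over $S$ gives the projection onto $\fz$, which thus has norm at most one. Hence $G/[G,G] = \fz/\Lambda$ has diameter at most one for the restriction of the norm to $\fz$. The projection $P_I$ onto $\fs_I$ is the identity minus the average of $\Ad$ over $S_I$, so it has norm at most two.

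We give $\fg$ the following invariant Euclidean structure. The summands $\fz$ and $\fs$ are orthogonal, $\fz^*$ carries the tile norm of $\fz/\Lambda$, and $|v| \coloneqq |\ad v|$ for $v \in \fs$. Let $\mathscr{P}_R(G)$ be the span of the eigenfunctions of the resulting non-negative Laplacian with eigenvalue at most $R^2$, and define $\mathscr{P}_R(S)$ likewise. These spaces are sums of isotypic components.

Each $S_I$ has Ricci curvature $\frac14$. By the Bakry--\'Emery theorem~\cite{BGL}, its spectral gap is at least $\frac14$, and its heat semigroup at time $2\log(p-1)$ is a contraction from $L^2$ to $L^p$. In particular,
\begin{equation}\label{eq:hyper}
\|h\|_p \, \leq \, p^{2R^2}\|h\|_2 \qquad (h \in \mathscr{P}_R(S), \ p \geq 2) .
\end{equation}
Also $\sum_j (\ad e_j)^2 = -\mathrm{Id}$ on $\fs_I$ for an orthonormal basis $(e_j)$ of $\fs_I$. So the matrix coefficients of the adjoint representation lie in $\mathscr{P}_1(S)$.

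\begin{lemma}\label{lem:lie}
With this notation, the following hold.
\begin{enumerate}
\item $|z| \leq 2\|z\|_*$ for all $z \in \fg^*$.
\item If $k = \dim\fs_I \geq 1$, then $\vol(K \cap \fs_I)^{2/k} \geq c/\log(2k)$, where $c>0$ is universal.
\item For every $R \geq 1$ there is $b$, depending only on $R$, such that $\|g\|_p \leq p^b\|g\|_2$ for all $g \in \mathscr{P}_R(G)$ and all even $p \geq 2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $U$ be a random vector in $K$ such that $\exp U$ is Haar distributed. After conjugating by an independent Haar element, we may assume that the law of $U$ is $\Ad$-invariant. Then the second moment of the component $U_\fs$ is an operator that acts on each $\fs_i$ by a scalar $\sigma_i$. The trace of $\Ad$ on $\fs_i$ has mean zero, so
\[
n_i\sigma_i \, = \, \E\bigl|\ad U|_{\fs_i}\bigr|^2 \, \geq \, \E\bigl|\Ad(\exp U)|_{\fs_i} - 1\bigr|^2 \, = \, 2n_i .
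\]
Thus the restriction $z_\fs$ of $z$ to $\fs$ satisfies $2|z_\fs|^2 \leq \E\langle z,U_\fs\rangle^2 \leq 4\|z\|_*^2$. Lemma~\ref{lem:tile} gives $|z_\fz|^2 \leq 2\|z\|_*^2$.

(2) Consider the exponential map from $\fs_I$ to its adjoint group. It does not increase volume, and it maps $P_IK \subseteq 2(K \cap \fs_I)$ onto the whole group. On $B \coloneqq \{ v \in \fs_I \mid \|\ad v\|_{\mathrm{op}} \leq 1 \}$ it is injective, with Jacobian at least $2^{-k}$. Hence $\vol(K \cap \fs_I) \geq 4^{-k}\vol(B)$.

A standard Gaussian vector $\Gamma$ in $\fs_I$ satisfies $\E(\ad\Gamma)^2 = -\mathrm{Id}$ on $\fs_I$. The bound for matrix Gaussian series~\cite[Chapter~4]{Tro} gives $\E\|\ad\Gamma\|_{\mathrm{op}} \leq \sqrt{2\log(2k)}$. So $2\sqrt{2\log(2k)}\,B$ has Gaussian measure at least $\frac12$, and therefore volume at least one.

(3) Let $H(x) \coloneqq \int_S |g(xs)|^2\, ds$. Applying~\eqref{eq:hyper} on each coset, we get $\|g\|_p \leq p^{2R^2}\|H\|_p^{1/2}$. Now $H$ is a function on $\fz/\Lambda$ whose frequencies have tile norm at most $2R$. Theorem~\ref{thm:moments} gives $\|H\|_p \leq p^{b'}\|H\|_2$ with $b' = b'(R)$. The case $p=4$, together with $\|H\|_2 \leq \|H\|_1^{1/3}\|H\|_4^{2/3}$, shows that $\|H\|_2 \leq 16^{b'}\|H\|_1 = 16^{b'}\|g\|_2^2$.
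\end{proof}

\begin{theorem}\label{thm:lie}
For every $\epsilon>0$ there is $N = N(\epsilon)$ such that the following holds. If $G$ is a Finsler group of diameter at most one and $f \colon G \to \R$ is $1$-Lipschitz, then there is $P \subseteq \widehat{G}$ with
\[
\sum\nolimits_{\pi \in P} \dim\pi \, \leq \, N \qquad \text{and} \qquad \|f-f_P\|_2 \, \leq \, \epsilon .
\]
\end{theorem}

\begin{proof}
We may assume that $f$ is smooth and $\epsilon \leq 1$. Let $R \coloneqq 8/\epsilon$. Constants depend only on $\epsilon$.

\smallskip
\textit{Step 1: reduction to a semisimple part of bounded dimension.} Let $g$ be the orthogonal projection of $f$ onto $\mathscr{P}_R(G)$. By Lemma~\ref{lem:lie}(1), $\|f-g\|_2 \leq \epsilon/4$. Define $a_i$ by $n_ia_i = \E\bigl|dg|_{\fs_i}\bigr|^2$. For $t>0$, let $I \coloneqq \{ i \mid a_i \geq t \}$ and $k(t) \coloneqq \dim\fs_I$.

Suppose that $k = k(t) \geq 1$. For independent Haar elements $x \in G$ and $y \in S$, define random vectors $Z,Y \in \fs_I^*$ by
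\[
\langle Z,v\rangle = \langle df(x),\Ad(y)v\rangle, \qquad \langle Y,v\rangle = \langle dg(x),\Ad(y)v\rangle .
\]
Then $Z \in (K \cap \fs_I)^\circ$. Invariant derivatives preserve isotypic components, so $\E\, Z \otimes Y = \E\, Y \otimes Y$. This operator commutes with $\Ad$, and hence acts on $\fs_i$ by the scalar $a_i$.

The function $u(x,y) \coloneqq \langle Y,v\rangle$ lies in $\mathscr{P}_R(G)$ for fixed $y$, and in $\mathscr{P}_1(S)$ for fixed $x$. By Lemma~\ref{lem:lie}(3), Minkowski's inequality and~\eqref{eq:hyper},
\[
\|u\|_p \, \leq \, p^b \bigl\| \|u\|_{L^2(dx)} \bigr\|_{L^p(dy)} \, \leq \, p^b \bigl\| \|u\|_{L^p(dy)} \bigr\|_{L^2(dx)} \, \leq \, p^{b+2}\|u\|_2 .
\]
Lemmas~\ref{lem:det} and~\ref{lem:lie}(2) now give $t \leq Ck^{-1-c}\log(2k)$. After a change of constants, $k(t) \leq Ct^{-1+c}$ for all $t>0$. Consequently,
\[
\sum_{i \colon a_i<t} n_ia_i \, \leq \, \sum_{j \geq 0} 2^{-j}t\, k(2^{-j-1}t) \, \leq \, Ct^c .
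\]
Fix $t = t(\epsilon)$ so that this is at most $\epsilon^2/64$, and let $J \coloneqq \{ i \mid a_i<t \}$. By the spectral gap of $S_J$, the function $g$ is within $\epsilon/4$ of its average over $S_J$. Averaging is an orthogonal projection, so $f$ is within $\epsilon/2$ of its own average. The latter is a smooth $1$-Lipschitz function on the quotient of $G$ by the image of $S_J$. With the quotient norm, this is a Finsler group of diameter at most one.

\smallskip
\textit{Step 2: separation of variables.} By Step~1, it suffices to achieve the error $\epsilon/2$ when $\dim S$ is bounded in terms of $\epsilon$. There are only finitely many such groups $S$. So both $M \coloneqq \dim\mathscr{P}_R(S)$ and the order $n$ of the center of $S$ are bounded.

The central torus $T \coloneqq \exp\fz$ covers $\fz/\Lambda$ with at most $n$ sheets. In the metric given by the norm on $\fz$, it is therefore a union of at most $n$ closed balls of radius one. Being connected, $T$ has diameter at most $2n$.

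Lift $f$ to $T \times S$. Let $\phi_1,\ldots,\phi_M$ be a real orthonormal basis of $\mathscr{P}_R(S)$, and put $f_j(x) \coloneqq \int_S f(xs)\phi_j(s)\, ds$ for $x \in T$. By Lemma~\ref{lem:lie}(1),
\[
\Bigl\| f - \sum\nolimits_j f_j \otimes \phi_j \Bigr\|_2 \, \leq \, \epsilon/4 .
\]
Each $f_j$ is $1$-Lipschitz on $T$. After rescaling, Theorem~\ref{thm:torus} approximates it within $\epsilon/4M$ by boundedly many characters. Thus $f$ is within $\epsilon/2$ of the sum of its components along irreducible representations of $T \times S$ of bounded total dimension. The components along representations that do not factor through $G$ vanish.
\end{proof}

\section{Lipschitz Functions on Finite Groups}\label{sec:finite}

On a general Cayley graph of diameter $D$, the standard path argument~\cite{DSC} bounds variances by $O(D^2)$, which gives no concentration. It uses that $\sqrt{\psi_\pi}$ is subadditive. We gain a factor $D$ by showing that $\psi_\pi$ itself dominates a non-trivial subadditive function whenever $\dim\pi \geq 2$. A related rigidity result is that connected Lie groups approximable by finite groups with bi-invariant metrics are abelian~\cite{NST}.

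We use Gluck's theorem~\cite{Gl1,Gl2}: there is a universal $c_0>0$ such that
\begin{equation}\label{eq:gluck}
|\tr\tau(x)| \, \leq \, (1-c_0)\dim\tau
\end{equation}
for every finite quasisimple group of Lie type, every non-central element $x$, and every non-trivial irreducible representation $\tau$. By the classification of finite simple groups, we may decrease $c_0$ so that~\eqref{eq:gluck} holds for all finite quasisimple groups other than $A_n$ and its covers with $n \geq 120$. The reduction to such groups below is standard Clifford theory; compare~\cite{GT}.

\begin{lemma}\label{lem:action}
There is a universal $c>0$ with the following property. For every irreducible representation $\pi$ of a finite group $G$ with $\dim\pi \geq 2$, there is a transitive $G$-set $\Omega$ with at least two points such that $\psi_\pi \geq c\,\sigma$, where $\sigma(g)$ is the proportion of points of $\Omega$ moved by $g$.
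\end{lemma}

\begin{proof}
We may assume that $\pi$ is faithful. Write $\psi = \psi_\pi$, and let $Z$ be the center of $G$, which acts by scalars. Since $\sqrt{\psi}$ is subadditive and invariant under conjugation and inversion, $\psi([g,x]) \leq 4\psi(g)$ for $[g,x] = gxg^{-1}x^{-1}$. We will also use that an element $x$ centralizes a perfect subgroup $H$ as soon as $[x,H] \subseteq Z$. Indeed, $y \mapsto [x,y]$ is then a homomorphism from $H$ to an abelian group. The next observation is a version of the displacement argument for conjugation-invariant norms~\cite{BIP}.

\smallskip
\textit{Claim~$(\ast)$.} If a perfect subgroup $H$ commutes with $gHg^{-1}$, then the space of $H$-fixed vectors has codimension at most $11\,\psi(g)\dim\pi$.

\textit{Proof of~$(\ast)$.} For $x,y \in H$ we have $[x,y] = [[x,g],y]$, so $\psi([x,y]) \leq 16\psi(g)$. For an irreducible representation $\tau$ of $H$, the average of $\psi_\tau([x,y])$ is $2-2(\dim\tau)^{-2}$. This is at least $\frac32$ unless $\tau$ is trivial, and the claim follows.

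\smallskip
Suppose first that $\pi$ is induced from a proper subgroup, and let $\Omega$ be its coset space. Then $|\tr\pi(g)| \leq (1-\sigma(g))\dim\pi$, so $\psi \geq 2\sigma$.

We may thus assume that $\pi$ is primitive. By Clifford's theorem, its restriction to every normal subgroup is isotypic. In particular, abelian normal subgroups lie in $Z$. Let $N/Z$ be a minimal normal subgroup of $G/Z$. Then $N$ is non-abelian and has center $Z$.

\smallskip
\textit{Case 1: $N/Z$ is abelian.} Every $x \in N \setminus Z$ is conjugate to $zx$ for some $z \in Z \setminus \{1\}$. Hence $\tr\pi(x) = 0$ and $\psi(x) = 2$. Let $\Omega \coloneqq G/C_G(N)$ and $g \notin C_G(N)$. Either $[g,x] \in N \setminus Z$ for some $x \in N$, or $x \mapsto [g,x]$ is a non-trivial homomorphism from $N$ to the scalars. In the latter case it takes a value with non-positive real part. In both cases $\psi([g,x]) \geq 2$ for some $x$, and so $\psi(g) \geq \frac12$.

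\smallskip
In the remaining cases, $N/Z = T_1 \times \dots \times T_m$ with non-abelian simple groups $T_i$, which $G$ permutes transitively. Let $E_i$ be the commutator subgroup of the preimage of $T_i$. The groups $E_i$ are quasisimple and normal in $N$, and they commute with each other. Since $\pi|_N$ is isotypic and faithful, $E_i$ fixes no non-zero vector. By $(\ast)$, we have $\psi(g) \geq \frac{1}{11}$ unless $g$ normalizes every $E_i$. So we only need to consider elements $g$ that normalize every $E_i$.

\smallskip
\textit{Case 2: $T_1$ is not an alternating group of degree at least $120$.} Let $C \coloneqq \bigcap_i C_G(E_i)$ and $\Omega \coloneqq G/C$. If $g \notin C$, then $[g,x]$ is a non-central element of $E_i$ for some $i$ and some $x \in E_i$. By~\eqref{eq:gluck}, $4\psi(g) \geq 2c_0$.

\smallskip
\textit{Case 3: $T_1 \cong A_n$ with $n \geq 120$.} Let $\Omega_i$ be the set of subgroups of index $n$ in $T_i$; this is the natural $n$-point set of $T_i$. The group $G$ acts transitively on $\Omega \coloneqq \bigsqcup_i \Omega_i$ by conjugation. Suppose that $\sigma(g)>0$, and choose $i$ such that $g$ moves $k \geq n\sigma(g)$ points of $\Omega_i$.

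If $k \geq 15$, put $h \coloneqq g$. Otherwise let $h$ be a product of eight $E_i$-conjugates of $g$ with disjoint supports in $\Omega_i$. Then $\psi(h) \leq 64\psi(g)$, and $h$ moves at least $\max(k,15)$ points of $\Omega_i$. Taking alternate points in each cycle, we find $B \subseteq \Omega_i$ with $hB \cap B = \emptyset$ and with $r \geq \max(k/3,5)$ elements.

Let $H$ be the commutator subgroup of the preimage of $\Alt(B)$ in $E_i$. It is perfect. It commutes with $hHh^{-1}$ modulo $Z$, and hence it commutes with $hHh^{-1}$. Cover $\Omega_i$ by at most $3n/r$ sets of size $r$ that share two points. The corresponding conjugates of $\Alt(B)$ generate $T_i$, so the corresponding conjugates of $H$ generate $E_i$. They have no common non-zero fixed vector. Now $(\ast)$ gives
\[
1 \, \leq \, \frac{3n}{r} \cdot 11\,\psi(h) \, \leq \, 99 \cdot 64 \cdot \frac{\psi(g)}{\sigma(g)} . \qedhere
\]
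\end{proof}

\begin{theorem}\label{thm:finite}
There is a universal constant $C$ such that the following holds. Let $G$ be a finite group with the word metric of a symmetric, conjugation-invariant generating set. Let $D$ be its diameter, and let $q$ be the exponent of $G/[G,G]$. If $f$ is $1$-Lipschitz and $f^{\mathrm{ab}}$ is its average over the cosets of $[G,G]$, then
\[
\|f-f^{\mathrm{ab}}\|_2^2 \, \leq \, CD \qquad \text{and} \qquad \Var f \, \leq \, CqD .
\]
\end{theorem}

\begin{proof}
For $\dim\pi \geq 2$, let $\sigma_\pi$ be the function from Lemma~\ref{lem:action}. It is subadditive, and by Burnside's lemma its mean is at least $\frac12$. Consider the subadditive function $\sum_{\dim\pi \geq 2} \|f_\pi\|_2^2\, \sigma_\pi$. By Lemma~\ref{lem:fourier}, it is at most $1/c$ on the generators, and hence at most $D/c$ on $G$. Averaging over $G$ gives $\|f-f^{\mathrm{ab}}\|_2^2 \leq 2D/c$.

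A non-trivial one-dimensional character $\chi$ takes values in the $q$-th roots of unity. Thus $\psi_\chi = |\chi-1|^2 \geq \frac{4}{q}|\chi-1|$. The function $|\chi-1|$ is subadditive and has mean at least one. The same argument gives $\Var f^{\mathrm{ab}} \leq qD/4$.
\end{proof}

\begin{remark}
Both orders of magnitude are attained by distance functions: the first on $(A_5)^D$ with the Hamming metric, and the second on $(\Z/q\Z)^n$ with the standard generators.
\end{remark}

\section{Applications}\label{sec:app}

We return to geometric data sets and compare two choices of features on groups.

\subsection{Representations as Features}

For a Finsler group $G$ and a non-trivial $\pi \in \widehat{G}$, let $\Lip(\pi)$ be the Lipschitz constant of $\pi$ for the operator norm. Put
\[
\beta(G) \, \coloneqq \, \inf\nolimits_{\pi \neq 1} \, \dim\pi \cdot \Lip(\pi)^2 .
\]
Let $G_{\mathrm{rep}}$ be the geometric data set whose features are the functions
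\[
x \, \longmapsto \, \Lip(\pi)^{-1} \operatorname{Re}\langle\pi(x)u,w\rangle ,
\]
where $\pi \in \widehat{G}$ is non-trivial and $u,w$ are unit vectors.

\begin{corollary}\label{cor:levy}
Let $(G_n)$ be a sequence of non-trivial Finsler groups of diameter at most one, and let $\partial$ be a dimension function. The following are equivalent.
\begin{enumerate}
\item $((G_n)_\bullet)$ is a L\'evy family.
\item $\partial((G_n)_{\mathrm{rep}}) \to \infty$.
\item $\beta(G_n) \to \infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
(1)$\Longrightarrow$(2). The features of $G_{\mathrm{rep}}$ are $1$-Lipschitz on $G$.

(2)$\Longrightarrow$(3). By Schur orthogonality, $\langle\pi(\cdot)u,u\rangle$ has mean zero and mean square $1/\dim\pi$. Its real or imaginary part yields a feature of variance at least $(2\dim\pi \cdot \Lip(\pi)^2)^{-1}$.

(3)$\Longrightarrow$(1). Let $f$ be $1$-Lipschitz on $G_n$ with $\Var f \geq 2\epsilon^2$, and let $N = N(\epsilon)$. By Theorem~\ref{thm:lie}, some non-trivial $\pi$ satisfies $\dim\pi \leq N$ and $\|f_\pi\|_2^2 \geq \epsilon^2/N$. Lemma~\ref{lem:fourier} gives $\Lip(\pi)^2 \leq N^2/\epsilon^2$, so $\beta(G_n) \leq N^3/\epsilon^2$. For each $\epsilon$, this happens for only finitely many $n$.
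\end{proof}

\begin{remark}
For a torus $V/\Lambda$, we have $\beta = \min\{ \|\xi\|_*^2 \mid \xi \in L \setminus \{0\} \}$. If the norm is Euclidean, the corollary is then just the Poincar\'e inequality. For other norms it does not follow by comparison with a flat metric. Let $H$ be an orthogonal matrix with entries $\pm n^{-1/2}$, and give $\R^n/\Z^n$ the norm $\|Hv\|_\infty$. The diameter is at least $\frac12$, and it is bounded by Spencer's theorem~\cite{Spe,LSV}. Since $\|\xi\|_* = \|H\xi\|_1 \geq \sqrt{n}\,\|\xi\|_\infty$, these tori form a L\'evy family. Now suppose that a Euclidean norm dominates $\|\cdot\|$. Its dual quadratic form is at most one on the rows of $H$, so it has trace at most $n$. Hence one of the functions $\cos 2\pi x_i$ is $2\pi$-Lipschitz for the Euclidean metric, and these flat tori are not a L\'evy family.
\end{remark}

When the L\'evy property fails, Theorem~\ref{thm:lie} still describes all observations. Let $G_{[N]}$ be the geometric data set whose features are the distance functions together with all $1$-Lipschitz functions that factor through a continuous homomorphism $G \to \mathrm{U}(N)$. Let $d_{\mathrm{conc}}$ be the observable distance of~\cite{HSS}.

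\begin{corollary}
As $N \to \infty$, we have $d_{\mathrm{conc}}(G_{[N]},G_\bullet) \to 0$ uniformly over all Finsler groups $G$ of diameter at most one.
\end{corollary}

\begin{proof}
Given $f$, take $P$ from Theorem~\ref{thm:lie} and average $f$ over the kernel of $\bigoplus_{\pi \in P}\pi$. The result is a feature of $G_{[N(\epsilon)]}$. It is within $\epsilon$ of $f$ in $L^2$, so it differs from $f$ by more than $\epsilon^{2/3}$ only on a set of measure at most $\epsilon^{2/3}$.
\end{proof}

\subsection{Distances as Features}

Apply Theorem~\ref{thm:lie} to $f = d(1,\cdot)$. It shows that on a Finsler group of diameter at most one the kernel $d(x,y) = f(x^{-1}y)$ is within $\epsilon$, in $L^2$, of a kernel of rank at most $N(\epsilon)^2$. Distances concentrate whenever $\beta \to \infty$. The converse fails for $\mathbb{T}^n$ with the maximum metric. For finite groups as in Theorem~\ref{thm:finite}, rescaled to diameter one, distances concentrate whenever $q/D \to 0$. Our last result shows that homogeneity alone does not suffice, even for simple groups.

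\begin{proposition}\label{prop:example}
There are Cayley graphs $X_j$ of alternating groups, with diameters tending to infinity, such that the data sets $(X_j)_\circ$, rescaled to diameter one, do not form a L\'evy family.
\end{proposition}

\begin{proof}
Let $k \geq 40$ be a multiple of $10$, and let $n \coloneqq k^2$. Let $X$ be the set of words of $k$ distinct letters from $\{1,\ldots,n\}$. Join two words if one arises from the other by deleting the first letter and appending a last letter. The group $A_n$ acts transitively on this graph. Any two words can be connected through a word disjoint from both, so the diameter lies between $k$ and $2k$.

Fix $x_0 \in X$. The elements $g \neq 1$ with $d(x_0,gx_0) \leq 1$ generate $A_n$, and the word length of any $g$ differs from $d(x_0,gx_0)$ by at most one. So it suffices to show, for independent uniform $x,y \in X$, that the probabilities of $d(x,y) \leq k$ and of $d(x,y) \geq 1.05k$ both stay bounded away from zero.

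For fixed $m$, the probability that $\{ (i,j) \mid x_i = y_j \}$ equals a given partial matching of size $m$ is asymptotic to $e^{-1}n^{-m}$. For $m=0$ we have $d(x,y) \leq k$. Now consider the event that the matching has exactly two pairs, one in $(0.7k,0.9k] \times (0.1k,0.3k]$ and one in $(0.1k,0.3k] \times (0.7k,0.9k]$. Its probability tends to $e^{-1}/625$.

Assume that, on this event, a path of length less than $1.05k$ leads from $x$ to $y$. View the word at time $t$ as the content of a window of cells $p_t+1,\ldots,p_t+k$, where $p_0 = 0$ and $p_{t+1} = p_t \pm 1$. A cell keeps its letter as long as it stays in the window. At most two cells stay throughout, so at least $k-2$ steps go in one direction. The event is invariant under reversing the words, so we may assume that this direction is forward. Then at most $0.1k$ steps go backward, and the final position $p$ lies in $[0.85k,1.05k]$.

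Choose $t$ with $p_t = 0.5k$. Before time $t$ the position stays in $[-0.1k,0.6k]$, and afterwards it stays in $[0.4k,p+0.1k]$. Let $(i,j)$ be the first of the two matched pairs. Cell $i$ remains in the window up to time $t$, and cell $p+j$ remains in it from time $t$ on. At time $t$, both cells therefore contain the letter $x_i = y_j$. This is impossible, because $i \leq 0.9k < p+j$.
\end{proof}

\section{Conclusion}\label{sec:conc}

On compact connected Lie groups with bi-invariant Finsler metrics of bounded diameter, the failure of concentration is always visible in a representation of bounded dimension. On finite groups with bi-invariant word metrics of large diameter, it is always visible in the abelianization.

Three questions remain. First, we do not know whether Theorem~\ref{thm:torus} has an analogue for finite abelian Cayley graphs of large diameter. By Theorem~\ref{thm:finite}, this is the only case missing from a classification for all finite groups with bi-invariant word metrics. Second, we have not estimated $N(\epsilon)$, and the constants in Lemma~\ref{lem:cluster} come from a compactness argument. Third, our theorems pass to quotient spaces $G/H$ with errors measured against the diameter of $G$. It would be interesting to know whether the diameter of $G/H$ can be used instead.

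\end{document}
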